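\documentclass{amsart}
\usepackage{amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Exact thresholds for hybrid DCA]{Exact Convergence Thresholds for Hybrid Accelerated DC Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90C26, 65K05; Secondary 90C33, 41A29}
\keywords{Accelerated DC algorithms, nonmonotone extrapolation, inertial force, periodic orbits, eigenvalue complementarity}

\begin{abstract}
We study two hybrid Difference-of-Convex (DC) algorithms introduced by Niu for the Asymmetric Eigenvalue Complementarity Problem. The first, HDCA-NI, combines inertia with an extrapolation bounded by $\bar\beta$ and subject to a nonmonotone test of memory $q$. Its convergence for $q>0$ was left open. We show that the threshold is $\bar\beta=1/\sqrt2$. Below it, for every $q$, all cluster points of a bounded run are critical, and the whole sequence converges under the Kurdyka--{\L}ojasiewicz property. Above it, for every $q\ge1$, the algorithm cycles through noncritical points on a polynomial program in $\R^3$. New weights in the test restore convergence for every $\bar\beta$ and allow a larger inertial force. For the second algorithm, HDCA-LI, we enlarge the range of inertial stepsizes to the largest possible one.
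\end{abstract}

\maketitle

\section{Introduction}

Given $A,B\in\R^{n\times n}$ with $B$ positive definite, the Asymmetric Eigenvalue Complementarity Problem asks for $\lambda\in\R$ and $x\ne0$ such that
\begin{equation}\tag{AEiCP}
x\ge0,\qquad \lambda Bx-Ax\ge0,\qquad x^\top(\lambda Bx-Ax)=0.
\end{equation}
Niu \cite{Niu} gave three formulations of it as a Difference-of-Convex (DC) program
\begin{equation}\label{P}\tag{P}
\min\{f(x):=g(x)-h(x):x\in\C\}.
\end{equation}
Here $\C$ is closed and convex, $g$ is $\rho_g$-convex on $\C$ (that is, $g-\frac{\rho_g}2\|\cdot\|^2$ is convex there), and $h$ is $\rho_h$-convex on $\C$. Throughout, $\rho_g,\rho_h\ge0$ and $\rho:=\rho_g+\rho_h>0$.

The DC algorithm (DCA) \cite{PL} for \eqref{P} has been accelerated by a line search \cite{AFV,NWLP}, by Nesterov's extrapolation with a nonmonotone test \cite{PLL}, and by an inertial force \cite{OT}, whose stepsize may be any $\gamma<\rho/2$ \cite{YN}. The two main theorems of \cite{Niu} concern combinations of these devices. HDCA-LI joins inertia to a line search with steps at most $\bar\alpha$. Its cluster points are critical if $\gamma<\rho/(1+(1+\bar\alpha)^2)$ \cite[Theorem 2.10]{Niu}. HDCA-NI joins inertia to an extrapolation with coefficient at most $\bar\beta<1$, tested against the last $q+1$ values of a merit function. Criticality of its cluster points is asserted for $q=0$ only \cite[Theorem 2.12]{Niu}. The case $q>0$ is posed there as an open problem, and the experiments use $q=10$ and $\bar\beta=0.99$.

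For nonmonotone methods of Grippo--Lampariello--Lucidi type \cite{GLL}, convergence under the Kurdyka--{\L}ojasiewicz (KL) property has been established by Qian and Pan \cite{QP}, by Qian, Tao, Pan and Qi \cite{QTPQ}, and by Liu, Mordukhovich and Shen \cite{LMS}. These results assume that each new merit value lies sufficiently below the recent maximum, as a line search guarantees. HDCA-NI tests only the extrapolated point, before the new iterate is computed, and we shall see that the decrease can fail. These results therefore do not decide when HDCA-NI converges.

In this paper we settle the open problem and improve both theorems of \cite{Niu} to their exact thresholds. In Section~\ref{sec:conv} we prove convergence of HDCA-LI for $\gamma\le\rho/(2(1+\bar\alpha))$. We then prove convergence of HDCA-NI, for every $q$, under an explicit condition on the weights in its test. The original weights satisfy it when $\bar\beta<1/\sqrt2$, and new weights satisfy it for any $\bar\beta$ and any inertial stepsizes with $\sup\gamma_k<\rho/2$. In Section~\ref{sec:cycles} we construct polynomial programs on which the algorithms cycle as soon as the bound on $\gamma$ in HDCA-LI, or on the trial weight in HDCA-NI, is violated. In particular, the descent inequality of \cite[Theorem 2.12]{Niu} is false for $q\ge1$ and $\bar\beta>1/\sqrt2$. Section~\ref{sec:aeicp} applies the convergence results to (AEiCP).

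\section{Hybrid accelerated DC algorithms}\label{sec:conv}

This section uses the following hypothesis, which covers the polynomial setting of the theorems of \cite{Niu}.

\begin{hypothesis}\label{hyp}
The functions $g,h$ are $C^1$ on an open set containing $\C$ and $x^0$, and $\nabla h$ is Lipschitz on bounded subsets of $\C$. The sequence of iterates $\{x^k\}$ is well defined and bounded.
\end{hypothesis}

Put $x^{-1}=x^0$, $d^k:=x^k-x^{k-1}$ and $\Lambda:=1+\bar\alpha$. For $x\in\C$ let $r(x):=\dist(0,\nabla f(x)+N_\C(x))$, where $N_\C$ is the normal cone. The point $x$ is \emph{critical} if $r(x)=0$. Since $N_\C$ has a closed graph, $r(x^k)\to0$ implies that all cluster points are critical. Table~\ref{tab} compares the parameter ranges.

\begin{table}[ht]
\caption{Ranges in which all cluster points are critical, and ranges in which cycles occur.}\label{tab}
\centering\small
\begin{tabular}{llll}\toprule
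Algorithm & In \cite{Niu} & Here & Cycles\\\midrule
HDCA-LI & $\gamma<\rho/(1+\Lambda^2)$ & $\gamma\le\rho/(2\Lambda)$ & $\gamma>\rho/(2\Lambda)$\\
HDCA-NI & $q=0$ & all $q$, $\bar\beta<1/\sqrt2$ & $q\ge1$, $\bar\beta>1/\sqrt2$\\
\quad new weights & -- & all $q,\bar\beta$, $\sup\gamma_k<\rho/2$ & --\\\bottomrule
\end{tabular}
\end{table}

If $x^+$ minimizes $g-\ip y\cdot$ on $\C$, then $y-\nabla g(x^+)\in N_\C(x^+)$. Hence, for $z\in\C$,
\begin{equation}\label{gineq}
g(z)\ge g(x^+)+\ip y{z-x^+}+\tfrac{\rho_g}2\|z-x^+\|^2.
\end{equation}
The $\rho_h$-convexity of $h$ and the definition of $r$ now give
\begin{gather}
f(x^+)\le f(z)+\ip{y-\nabla h(z)}{x^+-z}-\tfrac\rho2\|x^+-z\|^2,\label{basic}\\
r(x^+)\le\|y-\nabla h(x^+)\|.\label{res}
\end{gather}

Problem \eqref{P} has the \emph{KL property} if for each $\bar x\in\C$ there is a continuous concave $\varphi$ on some $[0,\eta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
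\[
\varphi'(f(x)-f(\bar x))\,r(x)\ge1
\]
for all $x\in\C$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. It has \emph{exponent} $\vartheta$ at $\bar x$ if $\varphi(t)$ is a multiple of $t^{1-\vartheta}$. If $f$ and $\C$ are semialgebraic, every point has an exponent in $[1/2,1)$ \cite{BDL}. A single $\varphi$ serves on a neighborhood of any compact subset of $\C$ on which $f$ is constant \cite[Lemma 6]{BST}.

We say that $\{x^k\}$ \emph{converges at the KL rates} if $\sum\|d^k\|<\infty$ and, whenever the limit $x^*$ has exponent $\vartheta\in[1/2,1)$,
\[
\|x^k-x^*\|=\begin{cases}O(c^k)\text{ for some }c\in(0,1),&\vartheta=1/2,\\ O(k^{-(1-\vartheta)/(2\vartheta-1)}),&\vartheta>1/2.\end{cases}
\]

\subsection{HDCA-LI}
Given $\bar\alpha>0$ and $\gamma\ge0$, the algorithm computes
\begin{gather*}
z^k\in\argmin\{g(x)-\ip{\nabla h(x^k)+\gamma d^k}x:x\in\C\},\\
D^k=z^k-x^k,\qquad x^{k+1}=z^k+\alpha_kD^k.
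\end{gather*}
If every constraint active at $z^k$ is active at $x^k$ and $\ip{\nabla f(z^k)}{D^k}<0$, an exact or inexact line search selects $\alpha_k\in[0,\bar\alpha]$ with $x^{k+1}\in\C$ and $f(x^{k+1})\le f(z^k)$. Otherwise $\alpha_k=0$. We use a Lyapunov function of the kind in \cite{OT,YN}, evaluated before the line search.

\begin{theorem}[Convergence theorem of HDCA-LI]\label{thm:LI}
Let $\gamma\le\rho/(2\Lambda)$, and put $\Phi_k:=f(z^k)+\frac\rho4\|D^k\|^2$ and $s_k^2:=\|D^k\|^2+\|D^{k-1}\|^2$. Then:
\begin{itemize}
\item \textbf{(sufficient descent)} $\Phi_k\le\Phi_{k-1}-\frac{\rho-2\gamma\Lambda}4s_k^2$ for $k\ge1$.
\item \textbf{(subsequential convergence)} $d^k\to0$, and every cluster point of $\{x^k\}$ is critical.
\item \textbf{(convergence of $\{x^k\}$)} If $\gamma<\rho/(2\Lambda)$ and \eqref{P} has the KL property, then $\{x^k\}$ converges at the KL rates.
\end{itemize}
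\end{theorem}

\begin{proof}
\textbf{(sufficient descent):} We have $\gamma d^k=\frac\rho2t_kD^{k-1}$, where $t_k:=2\gamma(1+\alpha_{k-1})/\rho\le2\gamma\Lambda/\rho\le1$. By \eqref{basic} with $z=x^k$, and since $f(x^k)\le f(z^{k-1})$,
\begin{equation}\label{LIdesc}
\begin{aligned}
\Phi_{k-1}-\Phi_k&\ge\tfrac\rho4\bigl(s_k^2-2t_k\ip{D^k}{D^{k-1}}\bigr)\\
&=\tfrac\rho4\bigl((1-t_k)s_k^2+t_k\|D^k-D^{k-1}\|^2\bigr).
\end{aligned}
\end{equation}

\textbf{(subsequential convergence):} The last expression is at least $\frac\rho8\|D^k-D^{k-1}\|^2$. The points $z^k\in[x^k,x^{k+1}]$ are bounded, so $\Phi_k$ converges and $D^k-D^{k-1}\to0$. For fixed $N$ it follows that
\[
x^{k+N}-x^k=\Bigl(\sum_{i=0}^{N-1}(1+\alpha_{k+i})\Bigr)D^k+o(1).
\]
Thus $N\limsup\|D^k\|$ is at most the diameter of $\{x^k\}$ for every $N$, so $D^k\to0$ and $d^k\to0$. By \eqref{res}, $r(z^k)=O(s_k)\to0$. Finally, $\{z^k\}$ and $\{x^k\}$ have the same cluster points.

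\textbf{(convergence of $\{x^k\}$):} Apply Lemma~\ref{lem:KL} below with $q=0$ and $p^k=z^k$.
\end{proof}

\begin{remark}
For the value $\bar\alpha=10$ used in \cite{Niu}, the bound on $\gamma$ grows from $\rho/122$ to $\rho/22$.
\end{remark}

\subsection{HDCA-NI with general weights}
Let $q\ge0$ be an integer, and let $\beta_k,\gamma_k,a_k,c_k$ be bounded nonnegative sequences. For this algorithm we put
\begin{gather*}
\Phi_k:=f(x^k)+a_k\|d^k\|^2,\qquad s_k^2:=\|d^k\|^2+\|d^{k-1}\|^2,\\
E_k:=\max\{\Phi_t:\max(0,k-q)\le t\le k\}.
\end{gather*}
Iteration $k$ has two steps.
\begin{enumerate}
\item Form the trial point $\hat v^k=x^k+\beta_kd^k$. Set $v^k=\hat v^k$ if
\begin{equation}\label{test}
\hat v^k\in\C\quad\text{and}\quad f(\hat v^k)+c_k\|d^k\|^2\le E_k,
\end{equation}
and $v^k=x^k$ otherwise.
\item Compute $x^{k+1}\in\argmin\{g(x)-\ip{\nabla h(v^k)+\gamma_kd^k}x:x\in\C\}$.
\end{enumerate}
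In \cite{Niu}, $a_k=c_k=(\rho-\gamma_k)/4$. Convergence is governed by the function
\begin{equation}\label{kappa}
\kappa(b,\gamma,a):=\sup_{u\ge0}\Bigl\{a(b+u)^2+\gamma u-\frac\rho2u^2\Bigr\}=ab^2+\frac{(2ab+\gamma)^2}{2(\rho-2a)},
\end{equation}
where $b,\gamma,a\ge0$ and the closed form holds for $a<\rho/2$. It is nondecreasing in each argument.

\begin{theorem}[Convergence theorem of HDCA-NI]\label{thm:NI}
Suppose that for some $\varepsilon>0$ and all large $k$,
\begin{equation}\label{cond}
\kappa(0,\gamma_k,a_{k+1})+\varepsilon\le a_k\le\tfrac\rho2-\varepsilon,\qquad c_k\ge\kappa(\beta_k,\gamma_k,a_{k+1})+\varepsilon.
\end{equation}
Then, for every $q\ge0$:
\begin{itemize}
\item \textbf{(sufficient descent)} There is $\sigma>0$ such that $E_{k+1}\le E_k$ and $E_{k+q+1}\le E_k-\sigma s_{k+1}^2$ for all large $k$.
\item \textbf{(square summability)} $\sum\|d^k\|^2<\infty$, and $\{f(x^k)\}$ converges.
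\item \textbf{(subsequential convergence)} Every cluster point of $\{x^k\}$ is critical.
\item \textbf{(convergence of $\{x^k\}$)} If \eqref{P} has the KL property, then $\{x^k\}$ converges at the KL rates.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(sufficient descent):} Let $k$ be large. Put $(b_k,w_k)=(\beta_k,c_k)$ if \eqref{test} holds and $(b_k,w_k)=(0,a_k)$ otherwise. In both cases $v^k=x^k+b_kd^k\in\C$ and $f(v^k)+w_k\|d^k\|^2\le E_k$. By \eqref{cond},
\begin{equation}\label{margin}
a_{k+1}\le\rho/2-\varepsilon,\qquad w_k\ge\kappa(b_k,\gamma_k,a_{k+1})+\varepsilon.
\end{equation}
The function $\kappa$ is uniformly continuous on compact subsets of $\{a<\rho/2\}$. So there is $\sigma_0>0$, independent of $k$, with $\kappa(b_k,\gamma_k,a_{k+1}+\sigma_0)\le w_k-\sigma_0$. Let $u=x^{k+1}-v^k$, so that $d^{k+1}=b_kd^k+u$. By \eqref{basic} with $z=v^k$,
\begin{align*}
\Phi_{k+1}+\sigma_0\|d^{k+1}\|^2&\le f(v^k)+\gamma_k\|d^k\|\|u\|-\tfrac\rho2\|u\|^2\\
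&\qquad+(a_{k+1}+\sigma_0)(b_k\|d^k\|+\|u\|)^2\\
&\le f(v^k)+\kappa(b_k,\gamma_k,a_{k+1}+\sigma_0)\|d^k\|^2.
\end{align*}
Therefore
\begin{equation}\label{one}
\boxed{\Phi_{k+1}\le E_k-\sigma_0s_{k+1}^2.}
\end{equation}
The rest of the proof uses \eqref{cond} only through \eqref{one}.

Clearly $E_{k+1}\le E_k$. Next we bound the increase in one step, a device used in \cite[Lemma 4]{QTPQ} and \cite[Lemma 3.9]{LMS}. The vector $\nabla h(v^k)+\gamma_kd^k-\nabla h(x^k)$ has norm $O(\|d^k\|)$. So \eqref{basic} with $z=x^k$ gives $\Phi_{k+1}\le\Phi_k+Ms_{k+1}^2$ for a constant $M>0$. With $\lambda:=\sigma_0/(\sigma_0+M)$, this and \eqref{one} yield
\[
\Phi_{k+1}\le(1-\lambda)E_k+\lambda\Phi_k.
\]
For $t>k$ we have $E_t\le E_k$, and hence $E_k-\Phi_{t+1}\ge\lambda(E_k-\Phi_t)$. Iterating over $t=k+1,\dots,k+q$, we obtain
\begin{equation}\label{block}
\boxed{E_k-E_{k+q+1}\ge\lambda^q(E_k-\Phi_{k+1})\ge\lambda^q\sigma_0s_{k+1}^2.}
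\end{equation}

\textbf{(square summability):} The sequence $E_k$ is bounded below, so it has a limit $f^*$. By \eqref{block}, $\sum s_k^2<\infty$ and $\Phi_k\to f^*$. Hence $f(x^k)\to f^*$.

\textbf{(subsequential convergence):} By \eqref{res}, $r(x^{k+1})=O(\|v^k-x^{k+1}\|+\|d^k\|)=O(s_{k+1})\to0$.

\textbf{(convergence of $\{x^k\}$):} Apply Lemma~\ref{lem:KL} with $p^k=x^k$.
\end{proof}

\begin{corollary}[New weights]\label{cor:weights}
Let $\beta_k\le\bar\beta$ and $\gamma_k\le\bar\gamma$ for all large $k$. Theorem~\ref{thm:NI} applies in each of the following cases:
\begin{itemize}
\item[(a)] $\bar\beta+2\bar\gamma/\rho<1$ and $a_k=c_k=\rho(1-\bar\beta)/4$;
\item[(b)] $\bar\beta$ is arbitrary, $\bar\gamma<\rho/2$, $a_k=\rho/4$ and $c_k=\frac\rho2\beta_k^2+\beta_k\gamma_k+\gamma_k^2/\rho+\varepsilon$ with $\varepsilon>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) For $a=\rho(1-\bar\beta)/4$, formula \eqref{kappa} gives $\kappa(\bar\beta,2a,a)=a$. Since $\bar\gamma<2a$, we get $\kappa(\bar\beta,\bar\gamma,a)<a$, and \eqref{cond} follows by monotonicity.

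(b) We have
\begin{equation}\label{quarter}
\kappa(b,\gamma,\rho/4)=\tfrac\rho2b^2+b\gamma+\gamma^2/\rho,
\end{equation}
and $\bar\gamma^2/\rho<\rho/4$.
\end{proof}

\subsection{HDCA-NI with the original weights}
The parameters of \cite[Algorithm 5]{Niu} satisfy
\begin{equation}\label{orig}
a_k=c_k=\frac{\rho-\gamma_k}4,\qquad0\le\beta_k\le\bar\beta<1,\qquad0\le\gamma_k\le\rho\,\frac{\bar\beta^2-\beta_k^2}{3-\beta_k^2}.
\end{equation}
Let $\theta_0=1$, $\theta_{k+1}=(1+\sqrt{1+4\theta_k^2})/2$ and $\hat\beta_k=(\theta_k-1)/\theta_{k+1}$, so that $\hat\beta_k$ increases to $1$. The printed algorithm resets $\theta_k$ only after $\theta_{k+1}$ has been computed. It therefore uses the \emph{capped schedule} $\beta_k=\min\{\hat\beta_k,\bar\beta\}$, for which eventually $\beta_k=\bar\beta$ and $\gamma_k=0$. Resetting $\theta_{k+1}$ instead gives the \emph{restarted schedule}. It repeats $\hat\beta_0,\dots,\hat\beta_{J-1},\bar\beta$, where $J$ is the first index with $\hat\beta_J>\bar\beta$. We treat both.

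\begin{theorem}[Convergence theorem for the original weights]\label{thm:orig}
Assume \eqref{orig}, with either schedule. The conclusions of Theorem~\ref{thm:NI} hold for every $q\ge0$ if
\begin{itemize}
\item[(i)] $\bar\beta<1/\sqrt2$, or
\item[(ii)] $\bar\beta=1/\sqrt2$, $h$ is a polynomial and $\rho_h<3\rho_g$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bar\beta^2\le1/2$, $b\in\{0,\beta_k\}$ and $\tilde\gamma=\gamma_k/\rho$. By \eqref{orig}, $\tilde\gamma\le\frac25(\bar\beta^2-b^2)\le\frac15$, so $\frac14+b+\tilde\gamma<\frac65$. Since $a_{k+1}\le\rho/4$, \eqref{quarter} gives
\begin{equation}\label{origmargin}
\begin{aligned}
\frac{a_k-\kappa(b,\gamma_k,a_{k+1})}\rho&\ge\frac{1-2b^2}4-\tilde\gamma\Bigl(\frac14+b+\tilde\gamma\Bigr)\\
&\ge\frac{1-2\bar\beta^2}4+\frac{\bar\beta^2-b^2}{50}.
\end{aligned}
\end{equation}
This proves (i).

For (ii) it suffices to establish \eqref{one}. The numbers $b_k$ take finitely many values. By \eqref{origmargin}, the iterations with $b_k<\bar\beta$ satisfy \eqref{margin} with a common $\varepsilon>0$, and hence satisfy \eqref{one}.

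Consider an iteration $k\ge1$ with $b_k=\bar\beta$. Then $\gamma_k=0$ and $a_k=\rho/4$. Write $v=v^k$, $p=v-x^k$, $u=x^{k+1}-v$, and
\begin{align*}
S&:=E_k-f(x^{k+1})-\tfrac\rho4\|p+u\|^2\le E_k-\Phi_{k+1},\\
R(w)&:=h(v+w)-h(v)-\ip{\nabla h(v)}w-\tfrac{\rho_h}2\|w\|^2.
\end{align*}
As $\|d^k\|^2=2\|p\|^2$, both $z=v$ and $z=x^k$ satisfy $f(z)+\frac\rho2\|p\|^2\le E_k$. By \eqref{gineq}, for both points,
\begin{equation}\label{slack}
\begin{aligned}
S\ge{}&\tfrac{\rho_g}2\|z-x^{k+1}\|^2+\tfrac{\rho_h}2(\|u\|^2-\|z-v\|^2)\\
&+\tfrac\rho2\|p\|^2-\tfrac\rho4\|p+u\|^2+R(u)-R(z-v).
\end{aligned}
\end{equation}
For $z=v$ this reads $S\ge R(u)+\frac\rho4\|u-p\|^2$, where $R(u)\ge0$.

All constants below are independent of $k$. The polynomial $t\mapsto R(tu)$ has bounded degree, vanishes at $0$, and is convex and nonnegative on $[0,1]$. Its supremum norm on $[0,1]$ is therefore $R(u)$. By equivalence of norms in finite dimension, $|R(-u)|=O(R(u))=O(S)$. Moreover $\|\nabla R(w)\|=O(\|w\|)$ on bounded sets and $\|u-p\|=O(\sqrt S)$. Hence $|R(-p)|=O(S+\sqrt S\|p\|)$.

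Now take $z=x^k$ in \eqref{slack} and replace $u$ by $p$ in the quadratic terms, at an error of the same order. This gives
\[
\tfrac12(3\rho_g-\rho_h)\|p\|^2=O(S+\sqrt S\|p\|).
\]
Thus $\|p\|^2=O(S)$, then $\|u\|^2=O(S)$, and finally $s_{k+1}^2=O(S)$. This is \eqref{one}.
\end{proof}

\begin{remark}\label{rem:q0}
With the capped schedule, Corollary~\ref{cor:weights}(a) shows that replacing the weight $(\rho-\gamma_k)/4$ by $\rho(1-\bar\beta)/4$ gives convergence for all $\bar\beta<1$ and all $q$. For $q=0$ equal weights cancel in \eqref{test}, so the replacement does not alter the iterates. The last three conclusions of Theorem~\ref{thm:NI} thus hold for the printed algorithm with $q=0$ and any $\bar\beta<1$. Corollary~\ref{cor:weights}(b) accommodates all $\beta_k,\gamma_k$ allowed by \eqref{orig}, since these have $\gamma_k<\rho/3$.
\end{remark}

It remains to prove the lemma used above. Its method is known: the KL inequality is applied at the indices attaining the maximum, as in \cite{QP,QTPQ,LMS}, and the rates follow as in \cite{AB}.

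\begin{lemma}\label{lem:KL}
Let \eqref{P} have the KL property. Let $p^k\in\C$, $s_k\ge0$, $\Phi_k\to f^*\in\R$ and $E_k=\max_{k-q\le t\le k}\Phi_t$. Suppose that, for some $\sigma,b>0$ and all large $k$,
\begin{gather*}
E_{k+1}\le E_k,\qquad E_{k+q+1}\le E_k-\sigma s_{k+1}^2,\\
0\le\Phi_k-f(p^k)\le bs_k^2,\qquad r(p^k)+\|p^k-x^k\|+\|d^k\|\le bs_k.
\end{gather*}
Then $\{x^k\}$ converges at the KL rates.
\end{lemma}

\begin{proof}
All indices are taken large. Put $\delta_k=E_k-f^*\ge0$. If some $\delta_k$ vanishes, then $s_t=0$ for $t>k$ and we are done. Assume $\delta_k>0$ throughout. Since $s_k\to0$, we have $f=f^*$ on the compact cluster set of $\{p^k\}$. Take a function $\varphi$ valid near this set, and define the concave function $\psi(t)=2b\varphi(t/2)+2\sqrt{2bt}$.

Choose $\ell=\ell(k)\in[k-q,k]$ with $\Phi_\ell=E_k$. Either $f(p^\ell)-f^*\ge\delta_k/2$, and then $b\varphi'(\delta_k/2)s_\ell\ge1$, or $bs_\ell^2\ge\delta_k/2$. In both cases
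\begin{equation}\label{psi}
\psi'(\delta_k)s_{\ell(k)}\ge1.
\end{equation}
Let $\Delta_k=\psi(\delta_k)-\psi(\delta_{k+q+1})$. Concavity and \eqref{psi} give $\sigma s_{k+1}^2\le s_{\ell(k)}\Delta_k$, so
\[
s_{k+1}\le\frac{s_{\ell(k)}}{2(q+1)}+\frac{q+1}{2\sigma}\Delta_k.
\]
Each index equals $\ell(k)$ for at most $q+1$ values of $k$. Summing over $K\le k\le N$, rearranging and letting $N\to\infty$, we get
\begin{equation}\label{tail}
\sum_{t>K}s_t\le\sum_{t=K-q}^Ks_t+\frac{(q+1)^2}\sigma\psi(\delta_K)=O(\psi(\delta_{K-q-1})),
\end{equation}
where we used $\sigma s_t^2\le\delta_{t-1}$. Hence $\sum\|d^k\|<\infty$, and $\|x^K-x^*\|\le b\sum_{t>K}s_t$.

Suppose that $x^*$ has exponent $\vartheta\ge1/2$. We may then take $\psi(t)=O(t^{1-\vartheta})$ and $\psi'(t)=O(t^{-\vartheta})$. By \eqref{psi},
\[
\delta_k^{2\vartheta}=O(s_{\ell(k)}^2)=O(\delta_{k-q-1}-\delta_{k+q}).
\]
So $u_j:=\delta_{j(2q+1)}$ satisfies $u_{j+1}^{2\vartheta}\le M(u_j-u_{j+1})$ for a constant $M$. For $\vartheta=1/2$ this gives geometric decay. For $\vartheta>1/2$, the difference $u_{j+1}^{1-2\vartheta}-u_j^{1-2\vartheta}$ is at least $(2\vartheta-1)4^{-\vartheta}/M$ when $u_{j+1}\ge u_j/2$, and at least $(2^{2\vartheta-1}-1)u_j^{1-2\vartheta}$ otherwise. It is thus bounded away from zero, and $\delta_k=O(k^{-1/(2\vartheta-1)})$. The rates follow from \eqref{tail}.
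\end{proof}

\section{Cycles beyond the thresholds}\label{sec:cycles}

Fix any $\rho_g,\rho_h\ge0$ with $\rho>0$. By a \emph{polynomial instance} we mean a problem \eqref{P} in which $\C\subset\R^3$ is a polytope and $g,h$ are strongly convex polynomials on $\R^3$ with moduli at least $\rho_g,\rho_h$. On such an instance every subproblem has a unique solution and the iterates are bounded.

We first prescribe an orbit and then interpolate, as Goujaud, Taylor and Dieuleveut \cite{GTD} do for the heavy-ball method. Here the orbit must also start from zero velocity and pass the tests of the algorithm. We place it on the edges of a polytope, which reduces the interpolation conditions to conditions in one variable.

\subsection{Polynomial instances with a prescribed orbit}
Smooth interpolation of strictly convex data is due to Carnicer \cite{Car}. The polynomial version below combines Shvedov's theorem with a density argument of the kind in \cite{MN}.

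\begin{lemma}\label{lem:interp}
Let $\nu\ge0$. Suppose that finitely many distinct points $p_i\in\R^n$, numbers $\psi_i$ and vectors $y_i$ satisfy
\[
\psi_j>\psi_i+\ip{y_i}{p_j-p_i}+\tfrac\nu2\|p_j-p_i\|^2\qquad(i\ne j).
\]
Then some polynomial $\psi$, $\nu$-convex on $\R^n$, has $\psi(p_i)=\psi_i$ and $\nabla\psi(p_i)=y_i$ for all $i$.
\end{lemma}

\begin{proof}
Subtracting $\frac\nu2\|\cdot\|^2$, we may assume $\nu=0$. Fix the points. Let $U$ be the open set of data $(\psi_i,y_i)_i$ satisfying the strict inequalities, and let $V$ be the convex set of data of convex polynomials.

For data in $U$, the convex function $\max_i(\psi_i+\ip{y_i}{\cdot-p_i})$ equals its $i$-th affine piece near $p_i$. By Shvedov's theorem \cite{Shv}, a continuous convex function on a compact convex set is a uniform limit there of polynomials convex on $\R^n$. Apply this on a ball with all $p_i$ in its interior. The gradients at the $p_i$ converge as well \cite[Theorem 25.7]{Roc}. Thus $U\subset\overline V$, and $U\subset\operatorname{int}\overline V=\operatorname{int}V$ by \cite[Theorem 6.3]{Roc}.
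\end{proof}

A \emph{track} on a polytope $\C\subset\R^3$ is a sequence of vertices $P_0,\dots,P_N$ such that:
\begin{itemize}
\item each $[P_i,P_{i+1}]$ is an edge of $\C$, and $P_0,\dots,P_{N-1}$ are distinct;
\item $P_N=P_K$ for some $1\le K\le N-3$;
\item the triangle $P_{K-1}P_KP_{N-1}$ is a face of $\C$.
\end{itemize}
Let $\ell_i$ and $\tau_i$ be the length and unit direction of edge $i$, and put $P_i(t)=P_i+t\tau_i$.

Fix $\mu_g>\rho_g$, $\mu_h>\rho_h$, $\mu:=\mu_g+\mu_h$, and numbers $F_0,\dots,F_N$ with $F_N=F_K$. A \emph{profile} on edge $i$ consists of a $\mu_g$-convex function $g_i$ and a $\mu_h$-convex function $h_i$ on $\R$, and a finite set $S_i\subset[0,\ell_i]$ containing $0$ and $\ell_i$. Both functions must be differentiable at the points of $S_i$ and satisfy
\begin{equation}\label{norm}
g_i(0)=F_i,\qquad g_i(\ell_i)=F_{i+1},\qquad h_i(0)=h_i(\ell_i)=0.
\end{equation}
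If $g_i-h_i$ changes by $F_{i+1}-F_i$ over $[0,\ell_i]$, then \eqref{norm} can be arranged by adding constants and a common linear function.

\begin{lemma}\label{lem:track}
Given a track, a profile on each of its edges and $M>0$, there is a polynomial instance on $\C$ with the following properties.
\begin{itemize}
\item[(i)] The functions $g(P_i(\cdot))$ and $h(P_i(\cdot))$ agree with $g_i$ and $h_i$ on $S_i$. The derivatives agree on $S_i\setminus\{0\}$ for $g$, and on $S_i\setminus\{\ell_i\}$ for $h$.
\item[(ii)] No vertex $P_i$ with $i\ge1$ is critical.
\item[(iii)] Let $t<t'$ belong to $S_i$, let $\|w\|\le M$, and suppose that $h_i'(t)+\ip w{\tau_i}\ge g_i'(t')$, with equality if $t'<\ell_i$. Then $P_i(t')$ minimizes $g-\ip{\nabla h(P_i(t))+w}\cdot$ on $\C$.
\end{itemize}
\end{lemma}

\begin{proof}
Call the points $P_i(t)$, $t\in S_i$, \emph{nodes}. Distinct edges meet only at vertices, so by \eqref{norm} the values prescribed in (i) are consistent. Choose $n_i$ such that $\ip{n_i}\cdot$ attains its maximum over $\C$ exactly on edge $i$. Choose $n^*$ in the same way for the triangular face. Note that $n_i\perp\tau_i$ and $n^*\perp\tau_{K-1},\tau_{N-1}$.

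\textbf{(construction of $g$):} At a node $P_i(t)\ne P_K$ with $t>0$, and at $P_0=P_0(0)$, prescribe the gradient $g_i'(t)\tau_i+Rn_i$. At $P_K$ prescribe $\zeta+Rn^*$, where $\ip\zeta{\tau_i}=g_i'(\ell_i)$ for $i=K-1,N-1$. Such a $\zeta$ exists because these two directions are independent.

Fix $\nu\in(\rho_g,\mu_g)$ and consider the inequality of Lemma~\ref{lem:interp} based at a node $p$ and evaluated at another node $p'$. If $p'$ lies on an edge used to define the gradient at $p$, the inequality does not involve $R$ and follows from the $\mu_g$-convexity of the profile. Otherwise $p'$ lies outside the face exposed by the normal used at $p$. (For $p=P_K$, note that the third side of the triangle is not an edge of the track.) The right side then tends to $-\infty$ as $R\to\infty$. So $g$ exists for large $R$.

For $1\le i<N$, the point $P_{i+1}$ lies outside the face used at $P_i$. Hence $\ip{\nabla g(P_i)}{\tau_i}\to-\infty$ as $R\to\infty$. Fix $R$ so large that these numbers are below $h_i'(0)$.

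\textbf{(construction of $h$):} Each node is $P_i(t)$ for exactly one pair $(i,t)$ with $t\in S_i\setminus\{\ell_i\}$. Prescribe there the gradient $h_i'(t)\tau_i+R'n_i$. The same argument gives $h$ for all large $R'$. Now (i) holds, and (ii) follows from $\ip{\nabla f(P_i)}{\tau_i}<0$.

\textbf{(optimality):} In (iii), the vector $z=\nabla h(P_i(t))+w-\nabla g(P_i(t'))$ equals $R'n_i$ plus a vector bounded independently of $R'$ and $w$. We need $\ip z{X-P_i(t')}\le0$ for each vertex $X$ of $\C$. For $X\in\{P_i,P_{i+1}\}$ this is the hypothesis of (iii). For the other vertices it holds once $R'$ is large, uniformly in $i,t,t',w$.
\end{proof}

The \emph{simple profile} with drop $W$ has $F_{i+1}=F_i-W\ell_i$, $S_i=\{0,\ell_i\}$ and
\[
g_i(t)=F_i-Wt+\tfrac{\mu_g}2t(t-\ell_i),\qquad h_i(t)=\tfrac{\mu_h}2t(t-\ell_i).
\]
If $W\ge M+\mu\ell_i/2$, then Lemma~\ref{lem:track}(iii) shows that
\begin{equation}\label{simple}
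P_{i+1}\text{ minimizes }g-\ip{\nabla h(P_i)+w}\cdot\text{ on }\C\text{ whenever }\|w\|\le M.
\end{equation}

\subsection{Cycles of HDCA-NI}
The next theorem shows that the lower bound on $c_k$ in \eqref{cond} is sharp, even when it is violated only once per period.

\begin{theorem}[Cycling theorem of HDCA-NI]\label{thm:cycle}
Let $(\beta_k,\gamma_k,a_k,c_k)$ be nonnegative and eventually periodic. Suppose that for infinitely many $j$,
\begin{equation}\label{bad}
\beta_j>0,\qquad\beta_{j+2}>0,\qquad c_j<\kappa(\beta_j,\gamma_j,a_{j+1}).
\end{equation}
Then there are a polynomial instance and an open set of initial points, meeting $\C$, on which the following holds for every $q\ge1$. The sequence $\{x^k\}$ is eventually periodic, $\liminf\|d^k\|>0$, and no cluster point is critical.
\end{theorem}

\begin{proof}
Let $p\ge5$ be an eventual period and put $m=p-4$. Choose $j$ satisfying \eqref{bad} so large that $K:=j-1-m\ge2$ and the parameters are $p$-periodic from index $K$ on. By \eqref{kappa} there are $u>0$, $\mu_g>\rho_g$ and $\mu_h>\rho_h$ with
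\[
\Gamma:=a_{j+1}(\beta_j+u)^2+\gamma_ju-\tfrac\mu2u^2-c_j>0.
\]
Put $M=1+3\sup_k\gamma_k$ and $W=M+\mu$. Let $\varepsilon>0$ be small.

\textbf{(the track):} All vertices lie on the unit sphere. Start along a meridian,
\[
P_i=\bigl(\cos((K-i)\varepsilon),\,0,\,\sin((K-i)\varepsilon)\bigr),\qquad0\le i\le K.
\]
From $P_K=(1,0,0)$ go once around the equator, with increasing longitude, in three identical blocks. A block consists of $m$ chords with central angle $\varepsilon$, then a \emph{long} chord with angle $2\pi/3-(m+1)\varepsilon$, then a \emph{short} chord with angle $\varepsilon$. Let $\C$ be the convex hull of all these points.

For consecutive points $P,P'$ let $n=P+P'$. Among the chosen points on their great circle, $\ip n\cdot$ is largest exactly at $P$ and $P'$, and this maximum is positive. A chosen point $X\ne P_K$ on the other great circle has $\ip nX=X_1\ip n{P_K}$. If $X$ is on the meridian, then $0<X_1<1$. If it is on the equator, then $X_1<1$ and $\ip n{P_K}>0$. In both cases $\ip nX$ is below the maximum, so $[P,P']$ is an edge.

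For $n^*=(\cos\frac\varepsilon2,-\sin\frac\varepsilon2,\sin\frac\varepsilon2)$, the function $\ip{n^*}\cdot$ equals $\cos(\phi+\frac\varepsilon2)$ at longitude $\phi$ on the equator, and $\cos(\phi-\frac\varepsilon2)$ at latitude $\phi$ on the meridian. Among the vertices it is largest exactly at $P_{K-1},P_K,P_{N-1}$. We thus have a track.

\textbf{(the intended orbit):} The orbit $\bar x^k$ starts at $P_0$ and follows the track, circling the equator forever. It spends two iterations on each long or short edge and one on every other edge. A block thus takes $p$ iterations. A long or short edge $i$ is crossed at iterations $k-1$ and $k$, where $k\equiv j$ or $k\equiv j+2\pmod p$, respectively. There we set
\begin{gather*}
s=\frac{\ell_i}{1+\beta_k+u},\qquad t=(1+\beta_k)s,\\
\bar x^{k-1}=P_i,\qquad\bar x^k=P_i(s),\qquad\bar x^{k+1}=P_{i+1}.
\end{gather*}
Then $0<s<t<\ell_i$, $\ell_i-t=us$, and the trial point of iteration $k$ is $P_i(t)$.

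\textbf{(the profiles):} Let $F_i=0$ at the first vertex of each block. Every edge that is neither long nor short gets the simple profile with drop $W$. Since $\ell_i\le2$, \eqref{simple} will hold on these edges. On a long edge put
\begin{equation}\label{Flong}
F_{i+1}=F_i-\bigl(c_j+\tfrac\mu2u^2-\gamma_ju\bigr)s^2-\varepsilon.
\end{equation}
This determines all $F_i$. On a long or short edge use Lemma~\ref{lem:double} below with
\[
\omega=\gamma_{k-1}\ip{\bar x^{k-1}-\bar x^{k-2}}{\tau_i},\qquad\omega'=\gamma_ks.
\]
These numbers are the same at every visit, because $k-2\ge K$. Take the instance given by Lemma~\ref{lem:track}. On a long or short edge,
\begin{equation}\label{trial}
f(P_i(t))+c_ks^2=F_{i+1}+\bigl(c_k+\tfrac\mu2u^2-\gamma_ku\bigr)s^2.
\end{equation}

\textbf{(the algorithm follows the orbit):} Let $x^0=P_0$ and argue by induction. Whenever $x^k$ is a vertex, the trial point either equals $x^k$ or lies outside $\C$, so $v^k=x^k$. The next iterate is then the intended one, by \eqref{simple} or by $g_i'(s)=h_i'(0)+\omega$ and Lemma~\ref{lem:track}(iii). At $x^k=P_i(s)$, the relation $g_i'(\ell_i)=h_i'(t)+\omega'$ gives $x^{k+1}=P_{i+1}$, provided that the trial point is accepted. As $q\ge1$, it suffices to show that the quantity \eqref{trial} is below $\Phi_{k-1}$.

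On a long edge it equals $F_i-\varepsilon<F_i\le\Phi_{k-1}$. Moreover, after this edge,
\[
\Phi_{k+1}=F_{i+1}+a_{j+1}(\beta_j+u)^2s^2=F_i+\Gamma s^2-\varepsilon.
\]
As $\varepsilon\to0$ we have $F_i=-2mW\sin(\varepsilon/2)\to0$ and $\ell_i\to\sqrt3$. So this merit value tends to $3\Gamma/(1+\beta_j+u)^2>0$. It is the value against which the trial point of the following short edge is compared. That edge ends at a vertex where $f=0$, so there the quantity \eqref{trial} is $O(\varepsilon^2)$. For small $\varepsilon$ both trial points are accepted.

\textbf{(conclusion):} Let $x^0$ be close to $P_0$. Then $\|\nabla h(x^0)-\nabla h(P_0)\|\le M$, so $x^1=P_1$ by \eqref{simple}. The next trial point is still either $P_1$ or outside the closed set $\C$, and $\|\gamma_1d^1\|\le M$, so $x^2=P_2$. From then on the argument is unchanged. The vertices of the cycle are noncritical by Lemma~\ref{lem:track}(ii). Each remaining point $P_i(s)$ lies inside an edge, along which $f$ has derivative $g_i'(s)-h_i'(s)<0$.
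\end{proof}

The proof used the following lemma.

\begin{lemma}\label{lem:double}
Let $0<s<t<\ell_i$, and let $\omega,\omega',F_i,F_{i+1}$ be real. There is a profile with $S_i=\{0,s,t,\ell_i\}$ such that
\begin{gather*}
g_i'(s)=h_i'(0)+\omega<h_i'(s),\qquad g_i'(\ell_i)=h_i'(t)+\omega',\\
(g_i-h_i)(t)=F_{i+1}+\tfrac\mu2(\ell_i-t)^2-\omega'(\ell_i-t).
\end{gather*}
\end{lemma}

\begin{proof}
For $\xi_g,\xi_h\in(s,t)$ and $J_g,J_h\ge0$ let
\begin{align*}
g_i(\xi)&=\tfrac{\mu_g}2(\xi-s)^2+\omega\xi+J_g(\xi-\xi_g)_+,\\
h_i(\xi)&=\tfrac{\mu_h}2\xi^2+(|\omega|+1)(\xi-s/2)_++J_h(\xi-\xi_h)_+.
\end{align*}
The first relation holds. The second amounts to $J_g=J_h+J^*$, with $J^*$ independent of $J_h,\xi_g,\xi_h$. The change of $g_i-h_i$ over $[0,\ell_i]$ is then
\[
J_h(\xi_h-\xi_g)+J^*(\ell_i-\xi_g)+\text{const}.
\]
For large $J_h\ge|J^*|$, this continuous function of $(\xi_g,\xi_h)\in(s,t)^2$ takes values on both sides of $F_{i+1}-F_i$, and so attains that number. Now normalize to obtain \eqref{norm}. On $[t,\ell_i]$ the two functions are quadratics with second derivatives $\mu_g$ and $\mu_h$. Expanding $g_i$ at $\ell_i$ and $h_i$ at $t$ gives the last relation.
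\end{proof}

\begin{corollary}[Cycles for the original weights]\label{cor:fail}
Assume \eqref{orig} with $\bar\beta>1/\sqrt2$. The conclusion of Theorem~\ref{thm:cycle} holds for
\begin{itemize}
\item[(a)] the capped schedule, with any admissible sequence $\{\gamma_k\}$;
\item[(b)] the restarted schedule with $\gamma_k\equiv0$;
\item[(c)] the restarted schedule with the largest admissible $\gamma_k$, if $\bar\beta\ge3/4$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $\beta_j>1/\sqrt2$, $\gamma_{j+1}\le\gamma_j$ and $\beta_{j+2}>0$. Taking $u=\beta_j$ in \eqref{kappa},
\[
\kappa(\beta_j,\gamma_j,a_{j+1})\ge\tfrac\rho2\beta_j^2+\beta_j(\gamma_j-\beta_j\gamma_{j+1})>\tfrac\rho4\ge c_j,
\]
so \eqref{bad} holds. In (a) every large $j$ qualifies. In (b) take $j$ at the end of a period, so that $\beta_j=\bar\beta$ and $\beta_{j+2}=\hat\beta_1>0$. In (c) take $\beta_j=\hat\beta_7=0.718\ldots$. Then $\beta_{j+1}=\hat\beta_8=0.743\ldots$ and $\beta_{j+2}>0$, and the upper bound on $\gamma_k$ in \eqref{orig} is a decreasing function of $\beta_k$.
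\end{proof}

\begin{remark}
Let $\rho_h<3\rho_g$, as in the experiments of \cite{Niu}, where the two moduli are taken equal. Theorem~\ref{thm:orig}, Remark~\ref{rem:q0} and Corollary~\ref{cor:fail}(a) then classify the printed algorithm completely. All cluster points of all bounded runs on polynomial programs are critical \emph{if and only if $q=0$ or $\bar\beta\le1/\sqrt2$}. The setting $q=10$, $\bar\beta=0.99$ of those experiments admits a cycle under either schedule.
\end{remark}

\begin{remark}
On these cycles $E_k$ is eventually periodic and the steps stay away from zero. This contradicts the first two assertions of \cite[Theorem 2.12]{Niu}. The slip occurs where inequalities (2.14) and (2.15) of that paper are combined. They give the coefficient $\frac{\gamma_k}2+\frac{\beta_k^2(\rho-\gamma_k)}2$ for $\|d^k\|^2$, whereas the constant used afterwards corresponds to $\frac{\gamma_k}2+\frac{\beta_k^2(\rho-\gamma_k)}4$.
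\end{remark}

\begin{remark}
The bound in Corollary~\ref{cor:weights}(a) is also sharp. Let $\beta\in(0,1)$ and $\gamma$ be constant with $\beta+2\gamma/\rho>1$. Taking $u=1-\beta$ in \eqref{kappa} gives $\kappa(\beta,\gamma,a)>a$ for every $a\ge0$. So for $q\ge1$ every constant common weight $a_k=c_k=a$ admits a cycle.
\end{remark}

\subsection{Cycles of HDCA-LI}

\begin{theorem}[Cycling theorem of HDCA-LI]\label{thm:LIcycle}
Let $\bar\alpha>0$ and $\gamma>\rho/(2\Lambda)$. There are a polynomial instance and a point $x^0\in\C$ from which HDCA-LI with exact line search is eventually periodic and has no critical cluster point.
\end{theorem}

\begin{proof}
Choose $m\ge5$, $\mu_g>\rho_g$ and $\mu_h>\rho_h$ with $\omega:=\gamma\Lambda\cos(2\pi/m)>\mu/2$. Let $P_1,\dots,P_m$ be a regular polygon of side $\Lambda$ in the horizontal plane. Put $P_{m+1}=P_1$ and $P_0=P_m+(0,0,1)$. This is a track, with $K=1$, on the pyramid $\C$ that it spans. Let $M=\gamma(\Lambda+1)$ and $F_i=0$ for $i\ge1$. Give edge $0$ the simple profile with drop $M+\mu\ell_0$.

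On the other edges put $J_h=\omega+\omega/\bar\alpha$ and $T=\mu_h+\omega/\bar\alpha$. For small $\varepsilon>0$ let
\begin{align*}
g_i(\xi)&=\tfrac{\mu_g}2(\xi-1)^2+\tfrac{\mu_h}2(\xi-1)_+^2+\omega\xi+J_g(\xi-1-\varepsilon)_+,\\
h_i(\xi)&=\tfrac{\mu_h}2\xi^2+\tfrac{\mu_g}2(\xi-1)_+^2+J_h(\xi-1+\varepsilon)_+.
\end{align*}
Then $g_i'(1)=h_i'(0)+\omega$. Over $[0,1]$ the function $g_i-h_i$ changes by $\Delta=\omega-\mu/2-J_h\varepsilon$, and $T\varepsilon<\Delta<T\bar\alpha$ for small $\varepsilon$. Its slope is $-T$ on $[1,1+\varepsilon)$ and $J_g-T$ afterwards. So it falls by $T\bar\alpha-J_g(\bar\alpha-\varepsilon)$ over $[1,\Lambda]$. Choose $J_g\in(0,T)$ to make this fall equal to $\Delta$, and normalize to obtain \eqref{norm}. Let $S_i$ consist of $0$ and a grid $1=t_0<\dots<t_L=\Lambda$ that avoids $1+\varepsilon$ and has mesh below $(T-J_g)/\mu$.

Take the instance of Lemma~\ref{lem:track}. Since $g$ and $h$ are convex, for $\xi\in[t_l,t_{l+1}]$ we have
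\[
\frac{d}{d\xi}f(P_i(\xi))\le g_i'(t_{l+1})-h_i'(t_l)\le J_g-T+\mu(t_{l+1}-t_l)<0.
\]
Start at $x^0=P_0$. Then $z^0=P_1$, and $\alpha_0=0$ because $P_1$ is a vertex. At each later iteration, $x^k=P_i$ and $\ip{\gamma d^k}{\tau_i}=\omega$, so $z^k=P_i(1)$. This point lies inside edge $i$, so every constraint active there is active at $P_i$. The derivative of $f$ along the edge is negative on $[1,\Lambda]$. Hence the line search is called and returns $x^{k+1}=P_{i+1}$. These vertices are noncritical by Lemma~\ref{lem:track}(ii).
\end{proof}

\section{HDCA for solving (AEiCP)}\label{sec:aeicp}

Adding a multiple of $B$ to $A$ only shifts $\lambda$, so we may assume that $A$ is positive definite. In the formulations (DCP1)--(DCP3) of \cite[Section 3]{Niu}, the variable $x$ lies in the unit simplex, $y\ge0$, $Bx-Ay\ge0$, and the other variables are linear functions of $(x,y)$. Since $y^\top Ay\le y^\top Bx$, the feasible sets are polytopes.

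The DC components of (DCP1) and (DCP2) are convex polynomials. Those of (DCP3) are rational, smooth for $x\ne0$, and convex on the feasible set \cite[Proposition 3.2]{Niu}. Add $\frac\rho4\|\cdot\|^2$ to both components, so that $\rho_g=\rho_h=\rho/2$. Then Hypothesis~\ref{hyp} holds and the data are semialgebraic. Section~\ref{sec:conv} gives the following.

\begin{corollary}
On each of the three formulations, from any initial point whose $x$-component lies in the simplex, the iterates converge at the KL rates to a critical point for:
\begin{itemize}
\item HDCA-LI with $\gamma<\rho/(2(1+\bar\alpha))$;
\item HDCA-NI with any $q$, the parameters \eqref{orig}, either schedule and $\bar\beta<1/\sqrt2$, where equality is also allowed for (DCP1) and (DCP2);
\item HDCA-NI with any $q$ and the parameters of Corollary~\ref{cor:weights}.
\end{itemize}
\end{corollary}

As noted in \cite{Niu}, a critical point need not solve (AEiCP). It yields a solution when its objective value is zero.

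\section{Conclusions}

With positive memory, HDCA-NI has the extrapolation threshold $1/\sqrt2$, whatever the length of the memory. The threshold comes from the weight in the acceptance test, and a change of weight removes it at no extra cost per iteration. For HDCA-LI, criticality of cluster points is guaranteed exactly when $\gamma\le\rho/(2(1+\bar\alpha))$.

Some cases are not decided here. For HDCA-NI on polynomial programs, they include the endpoint $\bar\beta=1/\sqrt2$ when $\rho_h\ge3\rho_g$, and the restarted schedule above the threshold in the cases outside Corollary~\ref{cor:fail}, among them $q=0$. For HDCA-LI we have not proved convergence of the whole sequence at the endpoint. Our cycles concern the general problem \eqref{P}, and we do not know whether they occur for the formulations of (AEiCP).

\end{document}
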